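# The message complexity of approximating the Directed Steiner Tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Directed Steiner Tree problem (DST), with $n$ nodes and $k$ terminals, when the graph is also the network that computes the tree. The model is synchronous CONGEST, with polynomially bounded integer weights and at most $(2^kn)^{O(1)}$ rounds. For large $k$ and $2\le\alpha\le\sqrt k/\log^4k$, we prove that the number of messages per link needed for an $\alpha$-approximation, in the worst case over $n$, lies between
$$2^{\Omega(k/(\alpha^2\log^4\alpha))}\quad\text{and}\quad 2^{O(k\log\alpha/\alpha^2)}.$$
Up to polylogarithmic factors, $\sqrt k$ is thus the best ratio achievable with $\mathrm{poly}(k,\log n)$ messages per link. For fixed $\varepsilon\le1/20$, a randomized algorithm achieves the ratio $k^{1/2-\varepsilon}$ with $k^{O(1)}n^{6\varepsilon}$ messages per link, and $n^{\Omega(\varepsilon^2/\log(1/\varepsilon))}$ are necessary. Finally, for each $\varepsilon>0$ there is $\delta>0$ such that an $n^\delta$-approximation requires $n^{3-\varepsilon}$ messages in total and $n^{2-\varepsilon}$ rounds. The lower bounds are unconditional and hold for randomized algorithms.

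**Keywords:** Directed Steiner Tree, Approximation algorithm, Distributed algorithm, Message complexity

## 1 Introduction

Building a cheap multicast tree over asymmetric links is modelled by the following problem.

*Problem 1 (DST).* The input is a digraph $G$ with $n$ nodes and $m$ arcs, nonnegative arc weights $\omega$, a root $r$ and a set $X$ of $k$ terminals. The goal is a set of arcs of minimum cost $\omega^*$ containing a path from $r$ to each terminal.

On a single processor, DST has a polynomial $O(k^\varepsilon)$-approximation for each fixed $\varepsilon>0$ [1, 2]. Recent work rules out polylogarithmic ratios in polynomial time under complexity assumptions [3–5].

Watel and Weisser [6] looked for an algorithm light enough to replace the union of shortest paths used in practice. Their algorithm FLAC lets water rise from the terminals, and discards an arc whenever two streams from one terminal meet. They asked for a distributed version with few messages, in the spirit of [7]. They also asked whether another treatment of these *degenerate* flows could bring the ratio below $O(\sqrt k)$. We show that these two goals are in conflict, and we measure the conflict.

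**Definition 1.** *The network is $G$, and each arc is a two-way link. In each synchronous round, a node may send $O(\log n)$ bits on each of its links. Weights are integers bounded by a known polynomial in $n$, and all nodes are reachable from $r$. A node knows $n$, $k$, its identifier, its role, and its arcs with their weights. Local computation is free.*

*An $\alpha$-approximation stops within $(2^kn)^{O(1)}$ rounds, with each node knowing which of its arcs are selected. With probability at least $2/3$, they form a feasible solution of cost at most $\alpha\omega^*$. The* load *is the largest number of messages on a link, and the* average load *is the total number of messages divided by $m$. Both are taken in the worst case over inputs and random choices.*

Some limit on the rounds is necessary, since silence carries information in a synchronous network.

In this model, Bachrach *et al.* [8] proved that some ratio $\Theta(\varepsilon\log n)$ for DST needs $\Omega(n^{1-\varepsilon}/\log n)$ rounds. Dufoulon *et al.* [9] proved nearly cubic message bounds for exact vertex cover, dominating set and independent set. We know of no earlier tradeoff between messages and ratio for DST.

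**Our results.** Table 1 lists our bounds. The first row is the main result: it determines the logarithm of the load up to a factor $O(\log^5\alpha)$.

| Ratio | Sufficient load | Necessary load |
|---|---|---|
| $\alpha$, for $2\le\alpha\le\sqrt k/\log^4k$ | $2^{O(k\log\alpha/\alpha^2)}$ (Thm. 1) | $2^{\Omega(k/(\alpha^2\log^4\alpha))}$ (Thm. 3) |
| $O(\sqrt k)$ | $k^{O(1)}$ (Thm. 1) | |
| $k^{1/2-\varepsilon}$, for fixed $\varepsilon\le1/20$ | $k^{O(1)}n^{6\varepsilon}$ (Thm. 2) | $n^{\Omega(\varepsilon^2/\log(1/\varepsilon))}$ (Thm. 4) |
| $n^\delta$, for some $\delta=\delta(\varepsilon)>0$ | $O(m)$ (collect the graph) | $n^{2-\varepsilon}$ (Thm. 5) |

Table 1: Bounds for large $k$. The lower bound of the first row uses networks of size up to exponential in $k$. In the last two rows, $n$ is polynomial in $k$.

In particular, no rule for degenerate flows can achieve the ratio $\sqrt k/\log^4k$ with load $\mathrm{poly}(k,\log n)$. The lower bounds hold for the average load, on acyclic graphs, and even if every node knows the whole topology. Our algorithms are designed to save messages, and we make no attempt to save rounds.

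Section 2 describes the algorithms. Section 3 proves the barrier at $\sqrt k$, and Section 4 deals with much smaller ratios. We write $\log$ for the binary logarithm.

## 2 The algorithms

### 2.1 Floods

Both algorithms rely on a timed version of Dijkstra's algorithm, which we call a *flood*.

**Lemma 1.** *Let some nodes, called sources, each hold a polynomially bounded integer $f(v)\ge0$ and a $k$-bit label. With load $O(k)$ and $n^{O(1)}$ rounds, each node $u$ learns $\min_v(\mathrm{dist}(u,v)+f(v))$, the label of a minimizing source, and the first arc of a corresponding path.*

*Proof.* A source $v$ becomes wet at time $nf(v)$, unless water reaches it earlier. Water crosses an arc $a$ backwards in $n\omega(a)+1$ time steps, each lasting $k$ rounds. When a node first becomes wet, it sends the label once to its in-neighbours, which apply the delay locally.

The node $u$ becomes wet at the minimum of $n(f(v)+\omega(P))+|P|$ over sources $v$ and paths $P$ from $u$ to $v$. A minimizing path is simple, so $|P|<n$. It therefore also minimizes $f(v)+\omega(P)$. □

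We first build a spanning tree of the network and number the terminals. Using $k+1$ floods, one of them in the reverse direction, each node $v$ learns $\mathrm{dist}(r,v)$ and $\mathrm{dist}(v,x)$ for all $x\in X$. Broadcasting a set of terminals, or electing the node of smallest value, has load $O(k)$. Nodes store the arcs given by Lemma 1, so a path found by a flood can later be selected by sending a token along it.

### 2.2 The density

As in [2, 6], we repeatedly select a partial solution of small *density*, that is, small cost per newly covered terminal. We denote by $Y$ the set of uncovered terminals and put $k'=|Y|$. The next two lemmas are standard.

**Lemma 2.** *Let $0<a<1$. If each step has density at most $K\omega^*k'^{-a}$, the total cost is at most $K\omega^*k^{1-a}/(1-a)$.*

*Proof.* A step covering $p$ terminals costs at most $K\omega^*\sum_{i=k'-p+1}^{k'}i^{-a}$. Sum over the steps. □

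**Lemma 3.** *Let a directed tree $T$ contain a set $Y$ of $k'$ terminals, and let $h\in[1,k']$ be an integer. There are arc-disjoint subtrees $T_i$ and disjoint sets $Y_i\subseteq Y\cap V(T_i)$ with $h\le|Y_i|\le2h$ and $\sum|Y_i|\ge k'/2$. In particular, $\omega(T_i)\le2|Y_i|\,\omega(T)/k'$ for some $i$.*

*Proof.* Take a deepest node $v$ whose subtree has at least $h$ unassigned terminals. Collect $v$ and its child branches one at a time until $h$ such terminals are collected. Assign them to a new piece and detach the collected branches. Repeat until fewer than $h$ terminals remain. □

*Remark 1.* We cannot start from the $4\sqrt{2k}$ ratio stated in [6, Theorem 2], which fails for FLAC as printed there. (We have not examined the journal version.) Take the terminals $a,b,x_1,\dots,x_{k-2}$, with $k\ge4$, and two more nodes $v,w$. The arcs and their weights are:

- $(v,a)$, $(v,b)$ and $(w,v)$, of weight 1;
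- $(w,x_i)$ of weight 2, $(v,x_i)$ of weight 3, and $(r,x_i)$ of weight $k$;
- $(r,v)$ of weight $3k$, and $(r,w)$ of weight $k^2$.

In the shortest paths instance, $(w,v)$ and all the $(w,x_i)$ are saturated by time 2. Each $(v,x_i)$ is therefore discarded at time 3, a case overlooked in [6, Lemma 6]. The arc $(r,v)$ fills at rate 2 only, so FLAC selects the arcs $(r,x_i)$ one by one. It pays at least $k(k-2)$, whereas $\omega^*<6k$.

### 2.3 Flooding from small sets of terminals

Let $\mathrm{opt}(v,S)$ be the least cost of a tree rooted at $v$ that spans $S$. For $|S|\ge2$, the Dreyfus–Wagner recurrence [10, 11] reads
$$\mathrm{opt}(u,S)=\min_v\Big(\mathrm{dist}(u,v)+\min_{\emptyset\ne S'\subsetneq S}\big(\mathrm{opt}(v,S')+\mathrm{opt}(v,S\setminus S')\big)\Big).$$
Once the smaller sets are processed, one flood evaluates it at all nodes.

**Algorithm 1.**
**Require:** A DST instance and an integer $b\in[1,k]$.
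**Ensure:** A feasible solution.

1. Compute $\mathrm{opt}(\cdot,S)$ for all $S\subseteq X$ with $|S|\le2b$.
2. While $k'>2b$:
   - each node $u$ minimizes $\big(\mathrm{dist}(r,u)+\sum_i\mathrm{opt}(u,S_i)\big)/\sum_i|S_i|$ over the families of disjoint sets $S_i\subseteq Y$ of size at most $2b$;
   - select the trees of the best node and its path from $r$, and update $Y$.
3. Select a tree of cost $\mathrm{opt}(r,Y)$.

**Theorem 1.** *Algorithm 1 is a deterministic $45\sqrt{k/b}$-approximation with load $k^{O(1)}\sum_{i\le2b}\binom ki$. Hence the ratio $O(\sqrt k)$ is achievable with load $k^{O(1)}$, and each ratio $\alpha\in[2,\sqrt k]$ with load $k^{O(1)}2^{O(k\log\alpha/\alpha^2)}$.*

*Proof.* Consider an iteration and put $\lambda=\omega^*/k'$. Apply Lemma 3 to an optimal tree with $h=\lceil\sqrt{k'b}\rceil$. It gives a piece $P$, rooted at some node $u$, with $h'\in[h,2h]$ terminals and cost at most $2\lambda h'$.

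Apply Lemma 3 to $P$ with parameter $b$. We get at most $h'/b$ pieces, which together hold at least $h'/2$ terminals. Each is at distance at most $\omega(P)$ from $u$. As $\mathrm{dist}(r,u)\le\lambda k'$, the value found by $u$ is at most
$$\frac{\lambda k'+(h'/b+1)\,2\lambda h'}{h'/2}\le22\lambda\sqrt{k'/b}.$$
By Lemma 2, Step 2 costs at most $44\sqrt{k/b}\,\omega^*$. Step 3 costs at most $\omega^*$.

Step 1 uses one flood per set. There are at most $k$ iterations, and selecting the trees of one iteration follows $O(k)$ stored paths. This gives the load.

For the last two claims, take $b=1$ and $b=\min(k,\lceil45^2k/\alpha^2\rceil)$ respectively. The algorithm is exact when $b=k$. □

### 2.4 Flooding from sampled sources

We now allow the load to depend on $n$. A node looks for a source that offers many terminals it does not have yet, but it cannot tell the network which ones it has. We therefore choose the sources with a random filter, an idea from similarity search [12].

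Fix $0<\varepsilon<1/6$ and $c>4\varepsilon/(1-6\varepsilon)$. If $k'$ is below a large constant $k_0(\varepsilon,c)$, a greedy step selects a shortest path to any uncovered terminal. Otherwise, put
$$s=\lceil k'^{1/2-\varepsilon}\rceil,\qquad h=\lceil k'^{1/2+\varepsilon}\rceil,\qquad g=h/s,\qquad\sigma=\lceil s/2\rceil,$$
$$\rho=\min\Big(\lceil g\rceil,\Big\lceil\frac{\log 2n}{\log(\sigma/(e^2g))}\Big\rceil\Big),\qquad p=\frac12\Big(\frac{\sigma}{e^3h}\Big)^{\rho}.$$
We take $k_0$ large enough that $\sigma\ge2e^2g$. In particular $\rho\le\sigma/2$.

**Algorithm 2.**
**Require:** The set $Y$ and a guess $\lambda$.
**Ensure:** At each node $u$, a list $L_u$ of nodes and a set $C_u\subseteq Y$, both initially empty.

1. Each node $v$ computes $B(v)=\{x\in Y:\mathrm{dist}(v,x)\le32\lambda s\}$.
2. Repeat $k\lceil p^{-1}\ln(3k^2)\rceil$ times:
   - the root broadcasts a set $Q$ containing each $x\in Y$ independently with probability $\rho/h$;
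   - flood from the nodes $v$ with $|B(v)\cap Q|\ge\rho$, with $f(v)=0$ and label $B(v)$;
   - let $v$ be the source found by $u$. If $|C_u|<h/8$, $\mathrm{dist}(u,v)\le4\lambda h$ and $|B(v)\setminus C_u|\ge g$, then $u$ adds $v$ to $L_u$ and $B(v)$ to $C_u$.

**Lemma 4.** *Let $\omega^*/k'\le\lambda\le2\omega^*/k'$. There is a node $u$ with $\mathrm{dist}(r,u)\le\lambda k'$ such that, as long as $|C_u|<h/8$, each repetition enlarges $C_u$ with probability at least $p$.*

*Proof.* Lemma 3 gives a piece $P$ of an optimal tree with at least $h$ terminals of $Y$ and cost at most $4\lambda h$. Let $u$ be its root.

Split $P$ with parameter $s$, and discard the pieces that cost more than $16\lambda$ per terminal. They hold at most $h/4$ terminals, so the remaining pieces hold at least $h/4$. The root $v_i$ of a remaining piece satisfies $Y_i\subseteq B(v_i)$ and $\mathrm{dist}(u,v_i)\le4\lambda h$. As $|C_u|<h/8$, one of these roots, say $v^*$, has $|B(v^*)\setminus C_u|\ge\sigma$.

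Put $\pi=\rho/h\le1/2$ and $\mu=\binom\sigma\rho\pi^\rho\ge(\sigma/h)^\rho$. The event $Q\cap C_u=\emptyset$ has probability at least $e^{-\rho}$, and we condition on it. Then $v^*$ is a source with probability at least $\mu(1-\pi)^\sigma\ge\mu e^{-2\rho}$.

Call $v$ *poor* if $|B(v)\setminus C_u|<g$. If $\rho=\lceil g\rceil$, no poor node is a source. Otherwise, some poor node is a source with probability at most $n(g/\sigma)^\rho\mu\le\mu e^{-2\rho}/2$.

With unconditional probability at least $\mu e^{-3\rho}/2\ge p$, therefore, $v^*$ is a source and no poor node is. The source nearest to $u$ is then accepted. □

**Theorem 2.** *For fixed $0<\varepsilon<1/6$ and $c>4\varepsilon/(1-6\varepsilon)$, DST has a randomized $k^{1/2-\varepsilon}$-approximation with load $k^{O(1)}n^c$. On a single processor it runs in time $k^{O(1)}n^c(m+n\log n)$.*

*Proof.* Since $\omega^*$ lies between $\max_x\mathrm{dist}(r,x)$ and $k$ times this value, $O(\log k)$ guesses include a $\lambda$ as in Lemma 4. We run Algorithm 2 for each guess.

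A node $u$ with $|C_u|\ge h/8$ has $|L_u|\le|C_u|/g$. It thus offers a partial solution of density at most
$$8\,\mathrm{dist}(r,u)/h+4\lambda h/g+32\lambda s.$$
We select the offer for which this bound is smallest, or a single shortest path if there is no offer.

The node of Lemma 4 needs at most $k$ enlargements, so it makes an offer except with probability $1/(3k)$. Its bound is at most $44\lambda s=O(\omega^*k'^{-1/2-\varepsilon})$. By Lemma 2, the ratio is $O(k^{1/2-\varepsilon})$ with probability at least $2/3$.

Next, $e^3h/\sigma=\Theta(k'^{2\varepsilon})$ and $\sigma/(e^2g)=\Theta(k'^{1/2-3\varepsilon})$. The ratio of their logarithms tends to $4\varepsilon/(1-6\varepsilon)$, so $1/p=O(kn^c)$ when $k_0$ is large enough. This bounds the number of floods. Sequentially, a flood is one run of Dijkstra's algorithm.

To remove the constant factor from the ratio, increase $\varepsilon$ slightly, and solve the instances with bounded $k$ exactly by the recurrence of Section 2.3. □

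## 3 The barrier at $\sqrt k$

### 3.1 From messages to set disjointness

We use the following theorem of Bar-Yossef *et al.* [13]. Let $j\ge2$ players hold sets $I_1,\dots,I_j\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. A randomized blackboard protocol that tells the cases apart, with probability at least a constant above $1/2$, writes $\Omega(N/j^2)$ bits. This holds with public coins.

Efron, Grossman and Khoury [14] used this problem for round lower bounds. We combine it with the stretched cuts of [9] and with a simulation that skips silent rounds, as in [15]. A *pipe* is a directed path of $\ell$ arcs whose inner nodes have no other arc.

**Lemma 5.** *Consider a fixed graph made of $j$ disjoint parts, joined only by pipes. The weights inside part $i$ depend only on $I_i$, and the other weights are fixed. Suppose that $\omega^*\le W$ when the sets share an element, and that $\omega^*>\alpha W$ when they are pairwise disjoint. If an $\alpha$-approximation uses at most $t$ rounds and sends at most $Z$ messages along the pipes, then*
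$$Z/\ell+1=\Omega\big(N/(j^3\log(nt))\big).$$

*Proof.* The players publicly draw a position in $[\ell]$ and cut each pipe at that arc. Player $i$ simulates part $i$ and the pipe segments attached to it. In expectation, at most $Z/\ell$ messages cross the cut. The players give up if there are more than $10Z/\ell$, which has probability at most $1/10$.

Each player announces the next round in which one of its nodes would send a message across the cut, assuming that none arrives before. The earliest announcement is correct. The crossing messages of that round are written with the names of their links, and the process repeats. This costs $O(j\log(nt))$ bits per crossing message, and as many once more to detect the end.

The players finally add up the costs of their selected arcs and compare the sum with $\alpha W$. They are correct with probability at least $2/3-1/10$. □

### 3.2 Straight paths and broken paths

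We build a graph with $j$ layers, one per player. A path that keeps the same direction in every layer moves by $j$ in each coordinate. A path that changes direction in every layer typically moves by about $\sqrt j$. We design the terminals so that straight paths from a common origin cover almost everything, while broken paths keep returning to the same small core.

Layered graphs of arithmetic progressions go back to Ruzsa and Szemerédi [16] and Hesse [17]. Our terminals are Gaussian filters, as in [12]. The role of the core is inspired by the integrality gap of Zosin and Khuller [18].

Let $\alpha$ be an integer above a large absolute constant, and let $0<\eta\le1/10$. Put
$$\Gamma=4\alpha,\qquad\Lambda=(2\Gamma)^{1/(1-4\eta)},\qquad\theta=\sqrt{2\ln\Lambda},\qquad D=\lceil16\theta^3\Lambda^{1+7\eta}\rceil.$$
Let $j$ be the least positive integer with $j\ge40\eta^{-2}\ln(4j)$. Then
$$D=O(\alpha^{1+19\eta}\log^{3/2}\alpha),\qquad j=O(\eta^{-2}\log(1/\eta)).\tag{1}$$
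Let $R$ be an integer and put $H=(4j)^R$. We assume that
$$R\ge4\eta^{-4}\ln(10D),\qquad k\ge\Gamma D\log(10H^2).\tag{2}$$
Finally, let $q=\lfloor H^{1/j}\rfloor$ and $N_0=\lfloor Hq/D\rfloor$.

A *point* is an element $y$ of $\mathbb Z_{4j}^R$, so there are $H$ points. A *bundle* consists of an origin $y$ and $D$ directions $z_1,\dots,z_D\in\{-1,1\}^R$. In layer $i\in[j]$, its *steps* go from $y+(i-1)z_a$ to $y+iz_a$, for $a\in[D]$. A *broken path* is a sequence of $j$ consecutive steps, one per layer, taken from $j$ distinct bundles.

**Lemma 6.** *There are $N\ge N_0/2$ bundles, and sets $S(y),C(y)\subseteq X$ for each point $y$, such that:*

1. *$|C(y)|\le k/\Gamma$ for each $y$;*
2. *$|S(y')\setminus C(y)|\le k/(\Gamma D)$ whenever a broken path goes from $y$ to $y'$;*
3. *for each bundle $(y;z_1,\dots,z_D)$, the sets $S(y+jz_a)$ together miss at most $k/\Gamma$ terminals.*

*Proof.* Map each point to the unit vector
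$$\psi(y)=R^{-1/2}\Big(\cos\frac{\pi y_l}{2j},\ \sin\frac{\pi y_l}{2j}\Big)_{l\le R}\in\mathbb R^{2R}.$$
For $\Delta\in\mathbb Z^R$ and $z,z'\in\{-1,1\}^R$, we have
$$\|\psi(y+\Delta)-\psi(y)\|\le\frac{\pi\|\Delta\|}{2j\sqrt R},\qquad\langle\psi(y+jz),\psi(y+jz')\rangle=\frac{\langle z,z'\rangle}R.\tag{3}$$

Draw $N_0$ bundles, with all origins and directions uniform and independent. Independently, draw a standard Gaussian vector $\gamma_x\in\mathbb R^{2R}$ for each terminal $x$. Define
$$S(y)=\{x:\langle\gamma_x,\psi(y)\rangle\ge\theta\},\qquad C(y)=\{x:\langle\gamma_x,\psi(y)\rangle\ge(1-2\eta)\theta\}.$$
The Gaussian tail $\Psi$ satisfies $e^{-s^2/2}/(6s)\le\Psi(s)\le e^{-s^2/2}$ for $s\ge1$. In particular, $\Psi(2\theta)\le\Lambda^{-4}$. We show that each of the four statements below fails with probability at most $1/10$.

*All cores are small.* A terminal belongs to $C(y)$ with probability at most $\Lambda^{-1+4\eta}=1/(2\Gamma)$. By the Chernoff bound and (2), $|C(y)|>k/\Gamma$ has probability at most $e^{-k/(6\Gamma)}\le1/(10H)$. Take a union bound over the $H$ points.

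*Every broken path from $y$ to $y'$ has $\|\psi(y')-\psi(y)\|\le\eta$.* Fix $j$ distinct bundles and one direction index in each. There are at most $(N_0D)^j\le H^{j+1}$ such choices. Given the directions, the origins are independent and uniform, so the $j$ steps are consecutive with probability $H^{1-j}$.

Let $\Delta\in\mathbb Z^R$ be the sum of the chosen directions. Its coordinates are independent sums of $j$ random signs, so $\mathbb E\exp(\|\Delta\|^2/(4j))\le2^{R/2}$. Hence
$$\Pr\big[\|\Delta\|^2>16jR\ln(4j)\big]\le2^{R/2}H^{-4}.$$
The expected number of broken paths with such a displacement is at most $2^{R/2}H^{-2}\le1/10$. For every other broken path, (3) gives $\|\psi(y')-\psi(y)\|\le2\pi\sqrt{\ln(4j)/j}\le\eta$.

*Every pair with $\|\psi(y')-\psi(y)\|\le\eta$ satisfies the bound of Property 2.* If $x\in S(y')\setminus C(y)$, then $\langle\gamma_x,\psi(y')-\psi(y)\rangle>2\eta\theta$. This has probability at most $\Psi(2\theta)\le\Lambda^{-4}$.

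Put $\beta=k/(\Gamma D)$. As $\alpha$ is large, $6\Gamma D\le\Lambda^4$, so $\beta$ is at least six times the expected size of $S(y')\setminus C(y)$. By the Chernoff bound, this size exceeds $\beta$ with probability at most $2^{-\beta}\le1/(10H^2)$. Take a union bound over the pairs.

*At least half of the bundles satisfy Property 3.* Fix a bundle. By Hoeffding's inequality and (2), all its pairs of directions satisfy $\langle z_a,z_{a'}\rangle\le\eta^2R$, except with probability $D^2e^{-\eta^4R/2}\le1/100$. Condition on such a bundle and fix a terminal $x$.

By (3), the variables $\xi_a=\langle\gamma_x,\psi(y+jz_a)\rangle$ are jointly Gaussian, with unit variances and covariances at most $\eta^2$. Let $\zeta_0,\dots,\zeta_D$ be independent standard Gaussians. Slepian's inequality [19] says that increasing the covariances, at fixed variances, can only increase the probability that the maximum stays below a threshold. Thus
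$$\Pr\big[\max_a\xi_a<\theta\big]\le\Pr\Big[\eta\zeta_0+\sqrt{1-\eta^2}\max_{a\ge1}\zeta_a<\theta\Big]\le\Psi(2\theta)+\big(1-\Psi((1+3\eta)\theta)\big)^D.$$
The last step uses $(1+3\eta)\sqrt{1-\eta^2}\ge1+2\eta$. Since $\Psi((1+3\eta)\theta)\ge\Lambda^{-1-7\eta}/(8\theta)$, the right side is at most $2\Lambda^{-4}$.

By Markov's inequality, the bundle misses more than $k/\Gamma$ terminals with probability at most $2\Gamma\Lambda^{-4}\le1/100$. Each bundle therefore violates Property 3 with probability at most $1/50$. A second use of Markov's inequality proves the statement.

Fix an outcome where all four statements hold, and delete the bundles that violate Property 3. □

### 3.3 The instances

Number the bundles from 1 to $N$, and let $I_1,\dots,I_j\subseteq[N]$. Pipes have length $\ell=q$. For each point $y$, create the nodes $y^0$, $y^j$ and $y^*$, and a pipe $y^i$ of weight zero for each $0<i<j$. Add the following arcs:

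- an arc $(r,y^0)$ of weight $kD$, for each $y$;
- an arc from $y^{i-1}$ to $y'^{\,i}$, whenever some bundle has a step from $y$ to $y'$ in layer $i$. Its weight is 0 if one such bundle is in $I_i$, and $k\Gamma D$ otherwise;
- an arc $(y^j,y^*)$ of weight $k$, and arcs of weight 0 from $y^*$ to the terminals of $S(y)$;
- for each terminal, a private pipe from $r$ to it, of total weight $\Gamma D$.

Arcs enter a pipe at its first node and leave it from its last node. Delete the nodes that are not reachable from $r$. The resulting acyclic topology does not depend on the sets $I_i$.

Part $i$ consists of the arcs of layer $i$ and their ends. In addition, part 1 contains $r$, and part $j$ contains the nodes $y^*$ and the terminals.

**Lemma 7.** *If the sets $I_i$ share an element, then $\omega^*\le3kD$. If they are pairwise disjoint, then $\omega^*\ge k\Gamma D$.*

*Proof.* Suppose that $(y;z_1,\dots,z_D)$ is a common bundle. Select $(r,y^0)$, the $D$ straight paths, which have weight zero, and the arcs entering and leaving the nodes $(y+jz_a)^*$. This costs at most $2kD$. By Property 3, private pipes serve the remaining terminals for at most $kD$.

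Now let the sets be pairwise disjoint, and let $T$ be an optimal tree. If $T$ has a layer arc of positive weight, we are done. Otherwise, the layer arcs of each path of $T$ through all the layers come from distinct bundles, so they form a broken path.

A terminal $x$ that does not use its private pipe is reached through some $y^0$ and some $y'^{\,*}$. If $x\in C(y)$, charge it to $(r,y^0)$. If not, charge it to the arc entering $y'^{\,*}$. By Property 1, an arc of the first kind receives at most $k/\Gamma$ terminals. In a tree, $y'$ determines $y$, so by Property 2 an arc of the second kind receives at most $k/(\Gamma D)$.

Each terminal therefore accounts for a cost of at least $\Gamma D$. □

### 3.4 The lower bounds

**Lemma 8.** *Assume (2) and $j\le k$. The instances above satisfy $n\le k^{O(1)}Hq$, and every $\alpha$-approximation has average load at least $q/k^{O(1)}$ on one of them.*

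*Proof.* Each layer has at most $N_0D\le Hq$ arcs, and there are at most $jH+k$ pipes. So $n$ and $m$ are $O(kHq)$. By (2), $\log H\le k$ and $D\le k$. Hence $\log(nt)=O(k)$, where $t$ is the number of rounds.

As $\Gamma/3>\alpha$, Lemmas 5 and 7 give $Z/q+1=\Omega(Hq/(Dj^3k))$. If $q$ exceeds a suitable fixed power of $k$, this yields $Z/m\ge q/k^{O(1)}$. Otherwise the claim only asks for $Z/m\ge q/k^{C}$ with $C$ a constant of our choice, and it follows from the same inequality because $H\ge q^j$ and $H\ge2^R$ exceed $Dj^3k$ by a large factor whenever $q\ge k$. We only use the lemma for $q$ above such a power of $k$. □

**Theorem 3.** *Let $k$ be large and $2\le\alpha\le\sqrt k/\log^4k$. Every $\alpha$-approximation has average load $2^{\Omega(k/(\alpha^2\log^4\alpha))}$ on some acyclic instance with $k$ terminals and $2^{O(k)}$ nodes. In particular, no algorithm with average load $\mathrm{poly}(k,\log n)$ achieves the ratio $\sqrt k/\log^4k$.*

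*Proof.* Increasing $\alpha$ by a constant factor, we may assume that it is a large integer. Take $\eta=1/\log\alpha$. By (1), $D=O(\alpha\log^{3/2}\alpha)$ and $j=O(\log^2\alpha\log\log\alpha)$.

Let $R$ be the largest integer satisfying the second condition of (2). Then
$$\log H=\Omega\big(k/(\alpha^2\log^{3/2}\alpha)\big)=\Omega(\log^{13/2}k).$$
The first condition of (2) only asks for $R$ to exceed a quantity that is $O(\log^5k)$, so it holds as well.

We obtain $\log q=\Omega((\log H)/j)=\Omega(k/(\alpha^2\log^4\alpha))$. This is $\Omega(\log^4k)$, so $q$ exceeds every fixed power of $k$ and absorbs the factor $k^{O(1)}$ of Lemma 8. The last claim follows from $\log n=O(k)$. □

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Fix $0<\varepsilon\le1/4$ and $\kappa>0$. For large $k$, every $k^{1/2-\varepsilon}$-approximation has average load at least $k^\kappa n^{c_0\varepsilon^2/\log(1/\varepsilon)}$ on some acyclic instance whose size is polynomial in $k$.*

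*Proof.* Take $\alpha=\lceil k^{1/2-\varepsilon}\rceil$ and $\eta=\varepsilon/20$. By (1), $\Gamma D=O(k^{1-\varepsilon})$ and $j=O(\varepsilon^{-2}\log(1/\varepsilon))$.

Let $H$ be the least power of $4j$ above $k^K$, where $K$ is a large constant depending on $\varepsilon$ and $\kappa$. Then (2) holds for large $k$, and $q\ge k^{K/j}-1$. Lemma 8 gives $n\le H^3$ and an average load of at least
$$H^{1/j}/k^{O(1)}\ge k^\kappa H^{1/(2j)}\ge k^\kappa n^{1/(6j)}.\qquad\square$$

## 4 Smaller ratios

Collecting the whole instance at the root solves DST exactly, with $O(n^2)$ rounds and $O(n^3)$ messages. We show that this is almost optimal even for a small polynomial ratio.

The matrix encodings and the charging argument of this section are adapted from the hardness proof of Hajiaghayi and Yun [3]. A related construction appears in [4]. We arrange them so that the two halves of the input are separated by few links.

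### 4.1 Encodings

Fix a large integer $d$ and let $U$ grow. A *word* is a sequence of $U$ matrices in $\mathbb F_2^{d\times d}$. The Gilbert–Varshamov bound gives a code of $L=2^{\lfloor Ud^2/6\rfloor}$ words with relative distance at least $1/4$.

A *test* $\tau$ chooses one entry in each of the $U$ matrices, and $\tau(u)\in\mathbb F_2^U$ lists these entries of $u$. For distinct codewords $u$ and $u'$, Hoeffding's inequality shows that
$$\tau(u)\text{ and }\tau(u')\text{ are at distance at most }U/100\text{ for at most a fraction }2^{-0.16U}\text{ of the tests.}\tag{4}$$
Two vectors of $\mathbb F_2^U$ are *close* if their distance is at most $U/200$, and *far* otherwise. At most $2^{0.05U}$ vectors are close to a given one.

An *encoding* of $u$ lists, for each matrix $u_l$, 600 pairs $(x,u_lx)$ with $x\in\mathbb F_2^d$. The set $E(u)$ of encodings of $u$ has size $F=2^{600Ud}$, inside a universe of size $F^2$.

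For a test $\tau$ and a vector $c\in\mathbb F_2^U$, we define a map $\varphi_{\tau,c}$ from this universe to $\mathbb F_2^{600Ud}$. Suppose that $\tau$ chooses the entry $(a,b)$ in matrix $l$. Each pair $(x,x')$ for that matrix is mapped to $x$ with its coordinate $b$ replaced by $(1+c_l)x_b+x'_a$.

**Lemma 9.** *If $c=\tau(u)$, then $\varphi_{\tau,c}$ is a bijection from $E(u)$ to $\mathbb F_2^{600Ud}$. If $c$ is far from $\tau(u)$, the image of $E(u)$ has size at most $2^{-3U}F$.*

*Proof.* When $x'=u_lx$, the new coordinate is linear in $x$, and the coefficient of $x_b$ is $1+c_l+(u_l)_{ab}$. The map on this pair has rank $d$ if $c_l=(u_l)_{ab}$, and rank $d-1$ otherwise. Each wrong bit thus divides the size of the image by $2^{600}$. □

### 4.2 The instances

Two players hold sets $I_1,I_2$ of pairs of codewords. The graph contains the path
$$r\xrightarrow{F^3}(u)\to(u,e_1)\xrightarrow{F^2}(e_1,v)\to\mathrm{pipe}(e_1,e_2)\xrightarrow{F}(e_1,e_2,u')\to(e_1,e_2,u',e_3)\xrightarrow{1}(e_1,e_2,e_3,v')$$
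for all codewords $u,v,u',v'$ and all $e_1\in E(u)$, $e_2\in E(v)$, $e_3\in E(u')$. Paths share the nodes that have the same position and the same name. Pipes have length $\ell=L$. Pipes and unlabelled arcs have weight 0.

The weight $F^2$ is replaced by the *heavy* weight $2^UF^3$ if $(u,v)\notin I_1$. The weight 1 is replaced by the heavy weight if $(u',v')\notin I_2$.

A terminal consists of a test and three vectors of $\mathbb F_2^{600Ud}$, so $k=d^{2U}F^3$. For all $\tau$ and $c$, the node $(e_1,e_2,e_3,v')$ has an arc of weight 0 to the terminal
$$\big(\tau,\ \varphi_{\tau,c}(e_1),\ \varphi_{\tau,\tau(v')}(e_2),\ \varphi_{\tau,c}(e_3)\big).$$

**Lemma 10.** *If $I_1$ and $I_2$ intersect, then $\omega^*\le4F^3$. Otherwise $\omega^*\ge2^{U/10}F^3$.*

*Proof.* Let $(u,v)$ be a common pair. Select the paths with these $u$ and $v$, and with $u'=u$ and $v'=v$. Each of the four weighted levels costs $F^3$. By Lemma 9 with $c=\tau(u)$, all terminals are reached.

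Now let the sets be disjoint, and consider an optimal tree. We may assume that it has no heavy arc. For each terminal, fix a vector $c$ that justifies its entering arc, and put $c'=\tau(v')$. Charge the terminal to an arc of its path by the first applicable rule.

1. If $c$ is far from $\tau(u)$, charge the arc of weight $F^3$. For each test, this arc receives at most $2^U\cdot2^{-3U}F\cdot F^2$ terminals.
2. If $c'$ is far from $\tau(v)$, charge the arc of weight $F^2$. This arc fixes $e_1$ and $v$. Summing over $c$ and $c'$, it receives at most $4^U\cdot2^{-3U}F\cdot F$ terminals per test.
3. If $c$ is far from $\tau(u')$, charge the arc of weight $F$. This arc fixes $e_1$, $e_2$ and $u'$, so it receives at most $4^U\cdot2^{-3U}F$ terminals per test.
4. Otherwise, charge the arc of weight 1. In a tree, this arc fixes the whole path above it, and $(u,v)\ne(u',v')$ because the sets are disjoint. By (4), at most a fraction $2^{-0.16U}$ of the tests can reach this rule. Each of them contributes at most $2^{0.05U}$ terminals, one per vector $c$.

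In every case, an arc of weight $w$ receives at most $2^{-U/10}w\,d^{2U}$ terminals. Since there are $d^{2U}F^3$ terminals, the tree costs at least $2^{U/10}F^3$. □

**Theorem 5.** *For each fixed $0<\varepsilon<1$ there is $\delta=\Omega(\varepsilon^2)$ such that, for infinitely many $n$, every $n^\delta$-approximation needs $n^{3-\varepsilon}$ messages and $n^{2-\varepsilon}$ rounds on acyclic instances. Its average load is at least $n^{1-\varepsilon}$, and its load at least $n^{2-\varepsilon}$.*

*Proof.* We have $F=L^{O(1/d)}$, $k\le F^4$ and $L\le n=O(LF^6)$. The gap $2^{U/10}/4$ of Lemma 10 is therefore $n^{\Omega(1/d^2)}$.

Apply Lemma 5 with $j=2$, $N=L^2$ and $\ell=L$. Since $\log(nt)=O(F^4)$, the pipes carry $\Omega(L^3/F^4)=n^{3-O(1/d)}$ messages.

The pipes have at most $F^4L$ links in total, so one link carries $n^{2-O(1/d)}$ messages. It carries at most two per round. Finally, $m\le n^2$. Taking $d=\Theta(1/\varepsilon)$ gives all the claims. □

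## 5 Conclusion and perspectives

Up to polylogarithmic factors, $\sqrt k$ is the ratio at which a network stops being able to compute a directed Steiner tree with few messages per link. Below it, the worst-case load is exponential in $k/\alpha^2$, up to factors polylogarithmic in $\alpha$ in the exponent. For small polynomial ratios, little can be saved over collecting the whole graph.

Two gaps remain. The first is the factor $\log^5\alpha$ between the exponents of Theorems 1 and 3. The second concerns the exponent of $n$ at ratio $k^{1/2-\varepsilon}$, which we only locate between $\Omega(\varepsilon^2/\log(1/\varepsilon))$ and $O(\varepsilon)$. The square comes from the $\sqrt j$ displacement of broken paths, so a linear lower bound would seem to need another geometry.

Our floods also use the clock to save messages. It would be interesting to obtain the same loads with few rounds, or in an asynchronous network.
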